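\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1.33in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\VDC}{\mathrm{VDC}_{\mathcal{A}}}
\newcommand{\dCT}{d_{\mathrm{CT},\mathcal{A}}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Bounding the Choquet-Toland Distance with Paraboloids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Choquet-Toland distance compares probability measures by testing them against convex $C$-Lipschitz functions. Domingo-Enrich, Schiff and Mroueh bounded the rate at which empirical measures on $[-1,1]^d$ converge in this distance, using Bronshtein's entropy theorem from above and a random packing with Sudakov minoration from below. We give a short proof of both bounds that needs neither tool. For the upper bound, we approximate a convex function by maxima of paraboloids with rounded heights, and observe that each scale leaves only nine choices for each height at the next scale. For the lower bound, two explicit test functions suffice. For all $d \geq 5$ and $n \geq 1$, the proof determines the worst-case rate $C\sqrt{d}\,n^{-2/d}$ up to absolute constants, which removes the logarithmic gap in the original result. We also show that the original upper bound, which was stated for every $d$, is false for $d \leq 4$.
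\end{abstract}

\section{Introduction}

A distance between probability measures is useful for learning only if it can be estimated from samples. When the distance is a supremum over test functions, the sample size needed depends on the size of the test class. Convex test functions are of particular interest because they generate the convex order, which expresses that one measure is more dispersed than another.

\citet{DSM} used this class to define the \emph{Variational Dominance Criterion} (VDC) and the \emph{Choquet-Toland} (CT) \emph{distance}. Their main statistical result, Theorem~5, bounds the expected CT distance between a measure and its $n$-sample empirical measure from both sides, at the rate $n^{-2/d}$ up to a logarithm. This curse of dimensionality is what motivates their neural network surrogates, and it is the theorem that we reprove.

Earlier work obtains upper bounds of this kind from the metric entropy of Lipschitz convex functions, due to \citet{Bronshtein}. That estimate is derived by passing to epigraphs and counting convex bodies in $\R^{d+1}$. The reduction is given by \citet{GS} and \citet{GW}, who cite the count, and the count is proved in \citet[Sec.~8.4]{Dudley99}. Recently, \citet{Wang} bounded the Gaussian complexity of the class for designs with bounded density, using the smoothness of Moreau envelopes and a multiscale integral representation. The lower bound of \citet{DSM} adapts Bronshtein's packing to a random sample and then passes through Gaussian and Rademacher complexities. The proof given here uses only subgradients, a volume comparison, Jensen's inequality and Hoeffding's lemma. The entropy estimate is proved along the way.

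We recall the definitions and the original bounds in Section~\ref{sec:CT}, and construct the approximation by paraboloids in Section~\ref{sec:parab}. Section~\ref{sec:rates} contains the main theorem and its consequence for the VDC. In Section~\ref{sec:range} we recover the original bounds and identify two places where their statement needs correction. The whole proof of the main theorem is in Appendices~\ref{app:parab} and~\ref{app:rates}.

\section{The Choquet-Toland distance}\label{sec:CT}

Throughout, $\Omega = [-1,1]^d$, $\|\cdot\|$ is the Euclidean norm, $C>0$, and $\mathcal{A}$ is the set of convex $C$-Lipschitz functions on $\Omega$. This is the class that \citet{DSM} work with when their gradient constraint set is the ball of radius $C$. We write $\mu_n$ for the empirical measure of $n$ i.i.d.\ samples from $\mu$.

\begin{definition}[\citealp{DSM}]
For probability measures $\mu,\nu$ on $\Omega$,
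\[
\VDC(\mu\|\nu) = \sup_{u \in \mathcal{A}} \int u \, d(\nu-\mu), \qquad \dCT(\mu,\nu) = \VDC(\mu\|\nu) + \VDC(\nu\|\mu).
\]
\end{definition}

\paragraph{Elementary properties} Both quantities are non-negative and proportional to $C$. When $\nu=\mu_n$ they are continuous functions of the sample, hence measurable. If $u,v$ are convex and $L$-Lipschitz on $\Omega$, then testing one supremum with $Cu/L$ and the other with $Cv/L$ gives
\begin{equation}\label{eq:dc}
\dCT(\mu,\nu) \geq \frac{C}{L} \left| \int (u-v)\, d(\mu-\nu) \right|.
\end{equation}

\paragraph{The original bounds} Theorem~5 of \citet{DSM} makes two assertions:
\begin{align}
\E[\dCT(\mu,\mu_n)] &\geq C_0 \sqrt{\frac{C}{d(1+C)\log n}}\; n^{-2/d} && \text{for $\mu$ uniform and } n \geq C_1 \log d, \label{eq:old_lb}\\
\E[\dCT(\mu,\mu_n)] &\leq K n^{-2/d} && \text{for every $\mu$ on $\Omega$}. \label{eq:old_ub}
\end{align}
Here $C_0,C_1$ are described as universal constants independent of $d$, and $K$ depends only on $C$ and $d$.

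\section{Approximating convex functions via paraboloids}\label{sec:parab}

The set $D = \Omega/\sqrt{d}$ lies in the unit ball. Let $\mathcal{F}$ be the set of convex $1$-Lipschitz functions on $D$ that vanish at $0$. The map $u \mapsto (u(\sqrt{d}\,\cdot) - u(0))/(C\sqrt{d})$ sends $\mathcal{A}$ onto $\mathcal{F}$, and $|f| \leq 1$ for $f \in \mathcal{F}$.

For $j \geq 1$, fix a maximal $2^{-j}$-separated subset $Y_j$ of the ball $\{\|y\| \leq 3/2\}$. Every point of this ball is within $2^{-j}$ of $Y_j$. The open balls of radius $2^{-j-1}$ around the points of $Y_j$ are disjoint, so comparing volumes gives
\[
|Y_j| \leq (3\cdot 2^j+1)^d \leq N_j := 2^{(j+2)d}.
\]
For a bounded function $g$ on $D$, the Moreau envelope
\[
g^c(y) = \inf_{x \in D} \big\{ g(x) + \|x-y\|^2 \big\}, \qquad y \in \R^d,
\]
is the largest height $a$ at which the paraboloid $x \mapsto a - \|x-y\|^2$ lies below $g$. We keep the paraboloids centered in $Y_j$ and round their heights down.

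\begin{definition}[Rounded envelopes]
For $f \in \mathcal{F}$, let $f_0 \equiv -1$, and for $j \geq 1$ let
\[
f_j(x) = \max_{y \in Y_j} \big\{ 4^{-j} \lfloor 4^j f^c(y) \rfloor - \|x-y\|^2 \big\}, \qquad x \in D.
\]
\end{definition}

The following proposition, proved in Appendix~\ref{app:parab}, takes the place of Bronshtein's theorem.

\begin{proposition}\label{prop:parab}
For every $j \geq 0$:
\begin{enumerate}[(i),itemsep=0pt]
\item $0 \leq f - f_j \leq 2 \cdot 4^{-j}$ on $D$, for all $f \in \mathcal{F}$;
\item as $f$ ranges over $\mathcal{F}$, the tuple $(f_0,\dots,f_j)$ takes at most $9^{N_1+\dots+N_j}$ values.
\end{enumerate}
\end{proposition}

Part (i) is proved by completing a square. Part (ii) follows from part (i) at the previous scale: $f_{j-1}$ determines $f$, and therefore every height $f^c(y)$, to within eight rounding steps. No smoothness of $f^c$ is needed.

Part (i) is a version for functions of the polytope approximation of \citet{Dudley74} and \citet{BI}, in which a net of mesh $h$ gives an error of order $h^2$. Coding each scale relative to the previous one is a classical way to turn approximation into entropy \citep{Lorentz,CDPW}. The stability of $g \mapsto g^c$ in the uniform norm is used to transfer entropy bounds in optimal transport \citep{HSM}. We have not found these ideas combined as in Proposition~\ref{prop:parab}.

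\section{Sharp rates for empirical measures}\label{sec:rates}

Let $r_d(n) = n^{-2/d}$ for $d \geq 5$, $r_4(n) = n^{-1/2}\log(en)$, and $r_d(n) = n^{-1/2}$ for $d \leq 3$.

\begin{theorem}\label{thm:main}
Let $d,n \geq 1$ and $C>0$. If $\mu$ is uniform on $\Omega$, then every probability measure $\nu$ supported on at most $n$ points of $\Omega$, and in particular every realization of $\mu_n$, satisfies
\begin{equation}\label{eq:lb}
\dCT(\mu,\nu) \geq \frac{1}{\pi e}\, C\sqrt{d}\; n^{-2/d}.
\end{equation}
If $\mu$ is an arbitrary probability measure on $\Omega$, then
\begin{equation}\label{eq:ub}
\E[\dCT(\mu,\mu_n)] \leq 2000\, C\sqrt{d}\; r_d(n).
\end{equation}
\end{theorem}

For $d \geq 5$ the two bounds agree, up to an absolute factor, in all three parameters $C$, $d$ and $n$. We have not optimized the constant $2000$.

The proof is in Appendix~\ref{app:rates}. The upper bound is a chaining argument: we write $f$ as a telescoping sum of its rounded envelopes and apply Hoeffding's lemma at each scale. For the lower bound, the squared distance to the support of $\nu$ is a difference of two convex functions, so \eqref{eq:dc} applies to it.

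Testing with a function that vanishes on the nodes goes back to \citet{Bakhvalov} in numerical integration and to \citet{Dudley69} for empirical measures; see \citet{KNP} for convex integrands. The closest recent statement is Proposition~2.7 of \citet{GMS}: a maximum of $n$ affine functions is at $L^1$ distance at least of order $n^{-2/d}$ from a strongly convex function. We need this only for tangent planes of $\|x\|^2$, where it follows from the Gaussian integral behind Shannon's lower bound in rate-distortion theory.

Theorem~\ref{thm:main} also gives the rate of the plug-in estimator of the VDC. \citet[Sec.~3.2]{DSM} gave an upper bound for it and conjectured that VDC estimation suffers from the curse of dimensionality. The next statement confirms this for the plug-in estimator.

\begin{corollary}\label{cor:vdc}
Let $\mu_n,\nu_n$ come from independent samples of $\mu,\nu$. Then
\[
\E\big|\VDC(\mu_n\|\nu_n) - \VDC(\mu\|\nu)\big| \leq 4000\, C\sqrt{d}\; r_d(n).
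\]
If $\mu=\nu$ is uniform on $\Omega$, the left-hand side is at least $C\sqrt{d}\,n^{-2/d}/(2\pi e)$.
\end{corollary}

\section{From the sharp rates back to the original bounds}\label{sec:range}

\paragraph{The lower bound} For $n \geq 2$, the right-hand side of \eqref{eq:lb} is at least that of \eqref{eq:old_lb} as soon as
\[
C_0 \leq \frac{d\sqrt{C(1+C)\log n}}{\pi e}.
\]
Hence \eqref{eq:old_lb} holds for all $d \geq 1$, $n \geq 2$ and $C>0$ with the dimension-free constant $C_0 = \sqrt{C(1+C)}/11$. In particular, $C_0 = 1/8$ works for all $C \geq 1$. The condition $n \geq C_1\log d$ is not needed. For small $C$, the constant $C_0$ has to depend on $C$: as $C \to 0$, the left-hand side of \eqref{eq:old_lb} is proportional to $C$, while the right-hand side has order $C_0\sqrt{C}$.

\paragraph{The upper bound} For $d \geq 5$, \eqref{eq:ub} is \eqref{eq:old_ub} with $K = 2000\,C\sqrt{d}$. The original statement does not restrict $d$, but its proof bounds an integral of $t^{-d/4}$ by the contribution of the lower endpoint, which requires $d>4$. The remaining cases cannot be proved, because they are false.

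\begin{proposition}\label{prop:false}
If $d \leq 4$ and $\mu$ is uniform on $\Omega$, then $n^{2/d}\,\E[\dCT(\mu,\mu_n)] \to \infty$ as $n \to \infty$.
\end{proposition}

Thus Theorem~\ref{thm:main} gives \eqref{eq:old_ub} in every dimension in which it holds. Proposition~\ref{prop:false} is proved in Appendix~\ref{app:range} and plays no role in the proof of the theorem. Its case $d=4$ adapts the stopped multiscale construction of \citet{AKT}. \citet{Wang} found the same critical behavior in convex regression, with the sharp factor $\sqrt{\log n}$, and we do not claim that the logarithm in $r_4(n)$ is optimal.

\section{Conclusion}

Both bounds on the empirical CT distance come from maxima of paraboloids. Centering the paraboloids on fixed nets and rounding their heights gives the upper bound, and centering them on the sample gives the lower bound. The argument needs no outside entropy estimate. For $d \geq 5$ it determines the worst-case rate, including its dependence on the dimension and the Lipschitz constant.

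\newpage
\appendix

\section*{Table of contents}
\begin{enumerate}[A,itemsep=0pt]
\item Proofs of Section~\ref{sec:parab} \hfill \pageref{app:parab}
\item Proofs of Section~\ref{sec:rates} \hfill \pageref{app:rates}
\item Proofs of Section~\ref{sec:range} \hfill \pageref{app:range}
\end{enumerate}

\section{Proofs of Section~\ref{sec:parab}}\label{app:parab}

\textbf{\textit{Proof of Proposition~\ref{prop:parab}.}}
(i) The case $j=0$ holds because $|f| \leq 1$. Let $j \geq 1$. Every paraboloid in the definition of $f_j$ lies below $f$, so $f_j \leq f$. Fix $z \in D$ and a subgradient $p$ of $f$ at $z$ with $\|p\| \leq 1$ (at a boundary point, take a limit of subgradients at interior points). The point $w = z + p/2$ has norm at most $3/2$, so some $y \in Y_j$ satisfies $\|w-y\| \leq 2^{-j}$. For all $x \in D$,
\begin{align*}
f(x) + \|x-y\|^2 &\geq f(z) + \langle p, x-z\rangle + \|x-y\|^2 \\
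&= f(z) + \|z-y\|^2 + \|x-z+w-y\|^2 - \|w-y\|^2 .
\end{align*}
Hence $f^c(y) - \|z-y\|^2 \geq f(z) - 4^{-j}$. Rounding costs at most another $4^{-j}$, so $f_j(z) \geq f(z) - 2\cdot 4^{-j}$.

(ii) For $j \geq 1$, part (i) gives $f_{j-1} \leq f \leq f_{j-1} + 8\cdot 4^{-j}$. Therefore $(f_{j-1})^c \leq f^c \leq (f_{j-1})^c + 8\cdot 4^{-j}$, and
\[
\lfloor 4^j f^c(y)\rfloor - \lfloor 4^j (f_{j-1})^c(y)\rfloor \in \{0,1,\dots,8\} \qquad \text{for every } y \in Y_j .
\]
Given $f_{j-1}$, there are thus at most $9^{N_j}$ possibilities for $f_j$. Since $f_0$ is fixed, the claim follows.
\qed

\section{Proofs of Section~\ref{sec:rates}}\label{app:rates}

\begin{lemma}[Maximum over a finite class]\label{lem:max}
Let $\mathcal{G}$ be a set of at most $M$ measurable functions, each with values in an interval of length $b$. Let $\eta$ be either $\mu_n - \mu$ or $\mu - \mu_n$. Then
\[
\E \max_{g \in \mathcal{G}} \int g \, d\eta \leq b \sqrt{\frac{\log M}{2n}}.
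\]
\end{lemma}

\begin{proof}
We recall the standard argument. Hoeffding's lemma states that $\E e^{\lambda(Z - \E Z)} \leq e^{\lambda^2b^2/8}$ for all real $\lambda$ if $Z$ takes values in an interval of length $b$. By Jensen's inequality and independence, for $\lambda>0$,
\[
\exp\Big(\lambda\, \E\max_{g} \int g\, d\eta\Big) \leq \sum_{g} \E \exp\Big(\lambda \int g \,d\eta\Big) \leq M e^{\lambda^2b^2/(8n)}.
\]
Take logarithms, divide by $\lambda$ and minimize over $\lambda$.
\end{proof}

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:main}.}}
\emph{Lower bound.} Let $S$ be the support of $\nu$ and let $\rho(x) = \min_{s \in S}\|x-s\|^2$. Then
\[
\rho(x) = \|x\|^2 - \max_{s \in S}\big\{2\langle s,x\rangle - \|s\|^2\big\}
\]
is a difference of two convex $2\sqrt{d}$-Lipschitz functions on $\Omega$, and it vanishes on $S$. By \eqref{eq:dc},
\[
\dCT(\mu,\nu) \geq \frac{C}{2\sqrt{d}}\int \rho\, d\mu .
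\]
With $t = \pi e\, n^{2/d}/4$, Jensen's inequality gives
\[
e^{-t\int \rho\,d\mu} \leq \int e^{-t\rho}\,d\mu \leq 2^{-d}\sum_{s \in S}\int_{\R^d} e^{-t\|x-s\|^2}dx \leq n\Big(\frac{\pi}{4t}\Big)^{d/2} = e^{-d/2}.
\]
Thus $\int\rho\,d\mu \geq d/(2t)$, which is \eqref{eq:lb}.

\emph{Upper bound.} Rescale the measures by $1/\sqrt{d}$. Each of the two VDC terms in $\dCT(\mu,\mu_n)$ becomes $C\sqrt{d}\,\sup_{f \in \mathcal{F}}\int f\,d\eta$, with $\eta$ as in Lemma~\ref{lem:max}. It suffices to show that $R := \E\sup_{f \in \mathcal{F}}\int f\,d\eta \leq 1000\,r_d(n)$. For $J \geq 0$, write
\[
f = f_0 + \sum_{j=1}^{J}(f_j - f_{j-1}) + (f - f_J).
\]
The constant $f_0$ integrates to zero against $\eta$. By Proposition~\ref{prop:parab}, the last term contributes at most $2\cdot4^{-J}$. By the same proposition, $f_j - f_{j-1}$ has values in $[-2\cdot4^{-j}, 8\cdot4^{-j}]$ and ranges over at most $9^{2N_j}$ functions. Since $10\sqrt{\log 9} < 15$, Lemma~\ref{lem:max} yields
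\begin{equation}\label{eq:chain}
R \leq 2\cdot4^{-J} + 15\sum_{j=1}^{J}4^{-j}\sqrt{N_j/n}.
\end{equation}
Put $t_j = 2^{j+2}n^{-1/d}$, so that $N_j/n = t_j^d$ and $4^{-j} = 16\,n^{-2/d}\,t_j^{-2}$. Let $J \geq 0$ be the first index with $t_J > 1/2$. Then $t_j \leq 2^{j-J}$ for $1 \leq j \leq J$, and
\[
R \leq n^{-2/d}\Big(128 + 240\sum_{j=1}^{J}t_j^{d/2-2}\Big).
\]
For $d \geq 5$ the sum is at most $\sum_{i \geq 0}2^{-i/2} < 3.5$. For $d=4$ it equals $J \leq \frac14\log_2 n$. For $d \leq 3$, we instead let $J \to \infty$ in \eqref{eq:chain} and obtain $R \leq 120\,n^{-1/2}\sum_{j \geq 1}2^{-j/2}$. In every case $R \leq 1000\,r_d(n)$.
\qed

\medskip
\noindent\textbf{\textit{Proof of Corollary~\ref{cor:vdc}.}}
The absolute difference is at most
\[
\sup_{u \in \mathcal{A}}\Big|\int u\,d(\mu-\mu_n)\Big| + \sup_{u \in \mathcal{A}}\Big|\int u\,d(\nu-\nu_n)\Big| \leq \dCT(\mu,\mu_n) + \dCT(\nu,\nu_n),
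\]
and \eqref{eq:ub} applies. If $\mu=\nu$, then $\VDC(\mu\|\nu)=0$. Moving the expectation over either sample inside the supremum shows that $\E[\VDC(\mu_n\|\nu_n)]$ is at least $\E[\VDC(\mu_n\|\mu)]$ and at least $\E[\VDC(\mu\|\nu_n)]$. These two numbers add up to $\E[\dCT(\mu,\mu_n)]$, and \eqref{eq:lb} applies.
\qed

\section{Proofs of Section~\ref{sec:range}}\label{app:range}

\textbf{\textit{Proof of Proposition~\ref{prop:false}.}}
By \eqref{eq:dc}, $\dCT(\mu,\mu_n) \geq C|\int x_1\,d\mu_n|$. The central limit theorem then gives $\liminf_n \sqrt{n}\,\E[\dCT(\mu,\mu_n)] > 0$, which settles $d \leq 3$. From now on $d=4$, and matrices carry the Frobenius norm.

\emph{Orthogonal bumps.} Five of the cubic B-splines with knots $\frac18\mathbb{Z}$ are supported in $[0,1]$. Some nonzero linear combination $\theta \in C^2(\R)$ of them is therefore orthogonal to $1,x,x^2,x^3$. Let $\psi(x) = \kappa\prod_{i=1}^4\theta(x_i)$, with $\kappa>0$ so small that $\nabla^2\psi$ has norm at most $1$ and is $\frac12$-Lipschitz. Let $\mathcal{Q}_k$ be the partition of $[0,1)^4$ into $8^{4k}$ cubes $Q = x_Q + 8^{-k}[0,1)^4$, and set
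\[
\psi_Q(x) = 8^{-2k}\,\psi\big(8^k(x-x_Q)\big), \qquad Q \in \mathcal{Q}_k.
\]
On each cube of a later partition, $\psi_Q$ is a product of univariate polynomials of degree at most three. Hence the $\psi_Q$ are pairwise orthogonal in $L^2(\mu)$. They have mean zero and norm $\sigma 8^{-4k}$, where $\sigma = \|\psi\|_{L^2(\mu)} > 0$.

\emph{Test functions.} Fix $J \geq 1$ and consider only cubes in $\mathcal{Q}_0,\dots,\mathcal{Q}_{J-1}$. Given signs $s = (s_Q)$, put
\[
H_k = \sum_{i<k}\sum_{Q \in \mathcal{Q}_i}s_Q\nabla^2\psi_Q, \qquad 0 \leq k \leq J.
\]
On a cube of $\mathcal{Q}_k$, which has diameter $2\cdot8^{-k}$, the matrix $H_k$ varies by at most $\sum_{i<k}8^{i-k} \leq 1$. Call $Q \in \mathcal{Q}_k$ \emph{active} if it contains a point $x$ with $\max_{i \leq k}\|H_i(x)\| \leq 2\sqrt{J}$. The unit cube is active, and so is every cube that contains an active cube. Let
\[
\varphi_s = \sum_{Q \text{ active}}s_Q\psi_Q .
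\]
If the smallest active cube containing $x$ belongs to $\mathcal{Q}_k$, then $\nabla^2\varphi_s(x) = H_{k+1}(x)$, whose norm is at most $2\sqrt{J}+2 \leq 4\sqrt{J}$. Outside $[0,1)^4$ the Hessian vanishes, and $\nabla\varphi_s(0)=0$. So $2\sqrt{J}\|x\|^2 + \varphi_s(x)$ and $2\sqrt{J}\|x\|^2$ are convex and $16\sqrt{J}$-Lipschitz on $\Omega$. By \eqref{eq:dc},
\begin{equation}\label{eq:four}
\dCT(\mu,\mu_n) \geq \frac{C}{16\sqrt{J}}\,\max_s\Big|\int\varphi_s\,d(\mu_n-\mu)\Big|.
\end{equation}

\emph{Passing to the limit.} The finite vector $\big(\sqrt{n}\int\psi_Q\,d(\mu_n-\mu)\big)_Q$ converges in law to a vector of independent centered Gaussians $g_Q$, with standard deviation $\sigma8^{-4k}$ for $Q \in \mathcal{Q}_k$. We multiply \eqref{eq:four} by $\sqrt{n}$, apply Fatou's lemma for convergence in law, and choose $s_Q = \operatorname{sign}(g_Q)$ in the limiting maximum. This gives
\[
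\liminf_{n \to \infty}\sqrt{n}\,\E[\dCT(\mu,\mu_n)] \geq \frac{C}{16\sqrt{J}}\sum_Q\E\big[|g_Q|\,\mathbf{1}_{\{Q \text{ active}\}}\big].
\]
These signs are independent and symmetric. For fixed $x$, the sequence $(H_k(x))_{k \leq J}$ is thus a martingale that starts at $0$ and has increments of norm at most $1$. By Doob's maximal inequality at $x=x_Q$, a given cube $Q$ is inactive with probability at most $J/(2\sqrt{J})^2 = 1/4$. By the Cauchy-Schwarz inequality, for $Q \in \mathcal{Q}_k$,
\[
\E\big[|g_Q|\,\mathbf{1}_{\{Q \text{ active}\}}\big] \geq \sigma8^{-4k}\Big(\sqrt{2/\pi} - \tfrac12\Big) \geq \tfrac14\,\sigma8^{-4k}.
\]
Each of the $J$ partitions contributes at least $\sigma/4$ to the sum, so the lower limit is at least $C\sigma\sqrt{J}/64$. Since $J$ is arbitrary, it is infinite.
\qed

\end{document}
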